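\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\tp}{^{\top}}
\newcommand{\lc}{\underline{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{\LARGE\bf Minimax identification of output behaviors under\\ bounded faults and Gaussian noise of unknown spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of the output behavior of a linear system from one record that contains both an unknown fault and stationary Gaussian noise of unknown, bounded spectrum. No fault-free data are available, and covariances alone cannot separate the two signals. We show that an amplitude bound on the fault can. For stable, left-invertible systems without zeros on the unit circle, and for every bounded, persistently exciting fault that is independent of the noise, a subspace method with nonlinear instruments recovers the number of faults and estimates the behavior at the rate $1/\sqrt T$. For fixed and known bounds on the number of outputs, the stability margin, the signal levels and the conditioning, its error at system order $n$ is at most $e^{O(\sqrt n)}/\sqrt T$. We then prove that the factor $e^{\Theta(\sqrt n)}$ is unavoidable, already for well-conditioned systems with one fault and two outputs.
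\end{abstract}

\section{INTRODUCTION}

A plant that starts to misbehave in operation often leaves a single usable record, with the fault already in it. There is then no healthy experiment from which to calibrate a model of the noise. One would still like to know how many independent faults are acting and how they reach the outputs. We study this question for LTI systems
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Fv(k),\\
y(k)&=Cx(k)+Du(k)+Gv(k)+w(k),
\end{aligned}
\end{equation}
where $u$ and $y$ are measured, the fault $v$ has no probabilistic description, and $w$ is colored noise. Since $v$ is unknown, the natural target is the \emph{output behavior}, the set of all outputs that the fault subsystem can generate.

The difficulty is that colored noise can imitate a fault. Let $g$ be the transfer matrix of the fault subsystem, let $v$ consist of independent random signs, and let $w$ have spectrum $\sigma^2I-gg^*$. The sum $gv+w$ then has spectrum $\sigma^2I$ for every $g$. Existing methods therefore add structure. Guarantees for blind multichannel identification typically take the noise to be absent or white \cite{xu,lee}, and other work assumes sparse inputs \cite{poe}. In errors-in-variables identification \cite{soderstrom}, non-Gaussian signals have long been known to restore identifiability \cite{reiersol,deistler}. The resulting estimators tolerate colored Gaussian noise, but require an excitation condition on input cumulants of a fixed order \cite{delopoulos,tugnait}. Deconvolution with a completely unknown noise law is possible when the noise splits into independent blocks \cite{gassiat}.

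A second line of work is non-Gaussian component analysis, which recovers a subspace from independent samples in Gaussian noise of unknown covariance. The use of Stein's identity with trigonometric test functions, which we adopt, is due to \cite{blanchard}. The guarantees of \cite{tan,goyal} assume that every signal direction has a non-Gaussian moment of a given order. For windows of a bounded time series no such order can be fixed in advance, because long filters can make the signal almost exactly Gaussian.

Our starting point is the work of Gleizer \cite{gleizer}, which extends \cite{palanthandalam}. It poses the problem for \eqref{eq:plant}, introduces output behavior equivalence, and obtains the fault dimension and fault matrices from the column space of a residual Hankel matrix. That step is analyzed for $w=0$, and robustness to noise is left open. We determine the minimax error of this step for Gaussian noise, up to constants in an exponent. The results are the following.
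(i) Let the system be stable and left invertible with no zeros on the unit circle, and let the fault be any bounded, persistently exciting sequence independent of the noise. Given bounds on the problem parameters, we estimate the behavior with error $e^{O(\sqrt n)}/\sqrt T$, the other parameters being fixed. The running time is polynomial in $T$ whenever this bound is below one (Theorem~\ref{thm:upper}).
(ii) If $u$ and $v$ are bounded and jointly persistently exciting, the method needs neither a nominal model nor the assumption of \cite{gleizer} that they are uncorrelated (Corollary~\ref{cor:joint}).
(iii) For two outputs and a fixed noise level, the minimax error is $e^{\Theta(M\sqrt n+M^2)}/\sqrt T$ for long records. Here $M$, the ratio of peak amplitude to excitation level, exceeds an absolute constant (Theorem~\ref{thm:lower}).

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Mathematical notation}

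We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\Rs(\cdot)$ for the range, and $|t|_\Gamma^2=t\tp\Gamma t$. The vector $z_{k:l}$ stacks $z(k),\dots,z(l)$. The \emph{gap} between two subspaces is the spectral norm of the difference of their orthogonal projectors. It is a metric bounded by one, and it equals one if the dimensions differ. Unit white noise has spectral density $I$. The letters $c$ and $\lc$ denote sufficiently large and sufficiently small positive absolute constants, which may change from line to line. Numbered constants are fixed.

\subsection{System model and problem statement}

We first treat
\begin{equation}\label{eq:system}
\begin{aligned}
x(k+1)&=Ax(k)+Fv(k),\\
r(k)&=Cx(k)+Gv(k),\quad z(k)=r(k)+w(k),
\end{aligned}
\end{equation}
with $x(k)\in\R^n$, $v(k)\in\R^m$ and $z(k)\in\R^p$. Only $z$ is measured. This is the residual system of \eqref{eq:plant}. It also describes \eqref{eq:plant} itself, with input $(u,v)$ and measurement $(u,y)$.

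Let $g(q)=G+qC(I-qA)^{-1}F$, where $q$ stands for the unit delay. Let $O_s$ and $T_s$ be the observability and Toeplitz matrices with $s$ block rows. The output behavior on $s$ samples is
\[
\Bs_s=\Rs\big([\,O_s\ \ T_s\,]\big)\subseteq\R^{ps}.
\]
For $s>n$ it determines the entire behavior, and hence the class of output behaviorally equivalent systems \cite{willems,gleizer}. Put $W_s=O_sWO_s\tp+T_sT_s\tp$, where $W$ is the controllability Gramian. This is the stationary covariance that $r_{0:s-1}$ would have under a unit white input.

We are given an integer $s$ and bounds $\tau\ge s$, $M\ge1$, $\sigma\ge1$ and $0<\gamma\le1$. Define
\begin{equation}\label{eq:par}
\begin{gathered}
\rho=p\sigma M,\qquad E=\rho\sqrt\tau+\rho^2,\\
L=\lceil\sqrt\tau/\rho\rceil,\qquad K=100sL,\qquad d=pK.
\end{gathered}
\end{equation}
The choice of $L$ balances two costs:
\begin{equation}\label{eq:balance}
\rho^2L\le E,\qquad \tau/L\le E.
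\end{equation}
Each of $p,s,M,\sigma,L,K,d$ is at most $cE^c$. The record is $z(0),\dots,z(T+K-2)$. We abbreviate $z_k=z_{k:k+K-1}\in\R^d$, and likewise for $r$, $v$ and $w$. Sums over $k$ run from $0$ to $T-1$.

\begin{assum}[System]\label{as:sys}
We have $n<s$, the pair $(A,F)$ is controllable, and $g(q)^*g(q)\succeq I$ for $|q|=1$. The nonzero eigenvalues of $W_s$ are at least $\gamma^2$. The matrix $A$ is Schur, with eigenvalues satisfying
\[
s+\sum_{i=1}^n\frac{1+|\lambda_i|}{1-|\lambda_i|}\le\tau .
\]
\end{assum}

\begin{assum}[Fault]\label{as:fault}
The initial state and the fault are deterministic, all entries of $r$ are bounded by $M$ in modulus, and $\frac1T\sum_kv_kv_k\tp\succeq I$.
\end{assum}

\begin{assum}[Noise]\label{as:noise}
The process $w$ is zero-mean, stationary and Gaussian, with spectral density at most $\sigma^2I$.
\end{assum}

The two lower bounds $I$ are normalizations, obtained by rescaling $v$ and $z$. Thus $M$ and $\sigma$ are measured relative to the weakest excitation. Zeros off the unit circle are allowed, including non-minimum phase and infinite zeros. If $s=2n$ and the poles lie in a fixed disk of radius below one, then $\tau=O(n)$ and the required order of excitation is $K=O(n^{3/2})$. A random fault independent of $w$ is covered by conditioning on it. The noise spectrum may be singular or discontinuous, and the noise channels may be correlated.

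{\bf Problem statement.} Estimate $\Bs_s$ and $m$ from the record, and find the smallest worst-case error in gap that is achievable under Assumptions \ref{as:sys}--\ref{as:noise}.

\section{NOISE-FREE TRAJECTORIES FROM NOISY DATA}

For a \emph{probe} $t\in\R^d$, consider the statistic
\begin{equation}\label{eq:ahat}
\hat a(t)=\frac1T\sum_kz_k\sin(t\tp z_k)-\hat\Gamma t\,\frac1T\sum_k\cos(t\tp z_k),
\end{equation}
where $\hat\Gamma=\frac1T\sum_kz_kz_k\tp$. It is the data Hankel matrix multiplied by a nonlinear instrument. Let $\Sigma\preceq\sigma^2I$ be the covariance of $w_k$, and put
\begin{gather*}
\Gamma=\frac1T\sum_kr_kr_k\tp,\qquad \psi(t)=\frac1T\sum_k\cos(t\tp r_k),\\
a_0(t)=-\nabla\psi(t)-\psi(t)\Gamma t .
\end{gather*}

\begin{prop}\label{prop:stein}
Under Assumptions \ref{as:fault} and \ref{as:noise}, replacing the three averages in \eqref{eq:ahat} by their expectations gives
\[
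a(t):=e^{-t\tp\Sigma t/2}a_0(t)\in\Bs_K .
\]
\end{prop}
\begin{proof}
We have $\Ex\hat\Gamma=\Gamma+\Sigma$. The average of the cosines has expectation $e^{-t\tp\Sigma t/2}\psi(t)$. The first average is its negative gradient, with expectation $e^{-t\tp\Sigma t/2}(\psi(t)\Sigma t-\nabla\psi(t))$. The terms in $\Sigma t$ cancel. Finally, $a_0(t)$ is a linear combination of the vectors $r_k\in\Bs_K$.
\end{proof}

Each probe thus estimates a true trajectory, whatever the noise spectrum. That trajectory would be zero if $r$ were Gaussian. The next lemma uses the amplitude bound to produce one that is not.

\begin{lem}\label{lem:probe}
Let $0\preceq P\preceq I$. Let $\phi\in\R^d$ satisfy $|\phi\tp r_k|\le M_0$ for all $k$, and
\[
|\phi|_\Gamma^2-|(I-P)\phi|_\Gamma^2\ge\kappa>0 .
\]
Put $\alpha_0=12M_0/\kappa$. There are $\alpha\in[\alpha_0,2\alpha_0]$ and $\theta\in[0,1]$ such that $t=\alpha(I-\theta P)\phi$ satisfies
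\begin{equation}\label{eq:probe}
|P^{1/2}a(t)|\ge\frac{\exp(-6M_0\alpha_0-2\sigma^2\alpha_0^2|\phi|^2)}{2\alpha_0|\phi|}.
\end{equation}
\end{lem}
\begin{proof}
The entire function $\alpha\mapsto e^{iM_0\alpha}\psi(\alpha\phi)$ has modulus at most one on the closed upper half-plane. Its value at $i\alpha_0$ is at least $e^{-M_0\alpha_0}$, because $\cosh\ge1$. The logarithm of its modulus is bounded above by the Poisson integral of its boundary values \cite{ransford}. The Poisson measure at $i\alpha_0$ gives the set $\pm[\alpha_0,2\alpha_0]$ mass $\frac2\pi(\arctan2-\frac\pi4)>\frac15$. Since $\psi$ is even, some $\alpha\in[\alpha_0,2\alpha_0]$ has
\[
|\psi(\alpha\phi)|\ge e^{-5M_0\alpha_0}.
\]

Put $t_\theta=\alpha(I-\theta P)\phi$ and $Q_\theta=|t_\theta|_\Gamma^2$. Then $Q_1\le Q_0-\alpha_0^2\kappa=Q_0-12M_0\alpha_0$, and $Q_\theta\le Q_0$ on $[0,1]$ by convexity. The definition of $a_0$ gives
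\[
\frac{d}{d\theta}\big(\psi(t_\theta)e^{Q_\theta/2}\big)=\alpha e^{Q_\theta/2}\phi\tp Pa_0(t_\theta).
\]
Integrating and dividing by $e^{Q_0/2}$, we obtain
\[
e^{-5M_0\alpha_0}\le e^{-6M_0\alpha_0}+2\alpha_0|\phi|\max_\theta|P^{1/2}a_0(t_\theta)| .
\]
As $\kappa\le M_0^2$, we have $M_0\alpha_0\ge12$, so the last term is at least $e^{-6M_0\alpha_0}$. It remains to use $t_\theta\tp\Sigma t_\theta\le4\sigma^2\alpha_0^2|\phi|^2$.
\end{proof}

\section{IDENTIFICATION OF THE FAULT BEHAVIOR}

Assumptions \ref{as:sys}--\ref{as:noise} are in force in the next two subsections. We do not try to span $\Bs_K$ with the vectors $a(t)$. It suffices that their segments of length $s$ span $\Bs_s$, and for this we can restrict the probes to narrow frequency bands.

\subsection{Localization to a frequency band}

We regard $\R^d$ as the space of $K$-periodic sequences in $\R^p$, with DFT frequencies $\omega_\nu=2\pi\nu/K$. \emph{Band $\nu$} consists of the frequencies within $1/L$ of $\pm\omega_\nu$, modulo $2\pi$. Let $\Pi_\nu$ be the orthogonal projector onto the sequences whose DFT is supported in band $\nu$. Put $\beta=\gamma e^{-7E}$.

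\begin{lem}\label{lem:band}
For every unit vector $N\in\Bs_s$ there are a band $\nu$ and a subspace $\Ts\subseteq\Rs(\Pi_\nu)$ with $\dim\Ts\ge2s$ such that, for each $t\in\Ts$:

(i) $|t|\le|t|_\Gamma$;

(ii) there is a vector $\chi$ with $\beta|\chi|\le|t|_\Gamma$ and
\[
t\tp y=\sum_{j=0}^{K-s}\chi_jN\tp y_{j:j+s-1}\quad\text{for all }y\in\Bs_K .
\]
\end{lem}
\begin{proof}
Let $f(q)=\sum_{j=0}^{s-1}q^{s-1-j}N(j)\tp g(q)$. Its mean square on the unit circle is $N\tp W_sN\ge\gamma^2$, since $\Rs(W_s)=\Bs_s$ by controllability. Multiplying $f$ by a suitable unit vector in $\mathbb C^m$ gives a scalar function $f_1$ with $|f_1|\le|f|$ and $\max_{|q|=1}|f_1|\ge\gamma$. It has denominator $\det(I-qA)$ and numerator of degree at most $n+s-1$.

Apply Lemma~\ref{lem:remez} (see Appendix) with $\delta=1/(2L)$. By \eqref{eq:balance}, there is an arc of length $1/L$, on at least half of which $|f_1(e^{-i\omega})|\ge\beta$. The arc lies in some band $\nu$. The inequality is equivalent to the nonnegativity of a trigonometric polynomial of degree at most $n+s-1$, so it defines at most $n+s$ subarcs. Together these contain at least $K/(4\pi L)-n-s$ DFT frequencies. Let $\Omega$ consist of those frequencies and their negatives. Since $f$ has real coefficients, $|f(e^{-i\omega})|\ge\beta$ on $\Omega$.

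Let $\Gs$ be the block-circulant matrix that maps one period of a $K$-periodic input to one period of the steady-state output. Its DFT blocks are $g(e^{-i\omega_j})$, so $|\Gs\tp t|\ge|t|$ on $\Rs(\Gs)$. The orthogonal projector $\Pi_\Gs$ onto $\Rs(\Gs)$ is also block circulant. The steady-state and zero-state responses differ by a free response, hence
\[
\Rs(\Gs-T_K)\subseteq\Rs(O_K),\qquad \Bs_K=\Rs(O_K)+\Rs(\Gs).
\]

Pad $N$ with zeros to length $K$. For $\chi\in\R^K$, let $N_\chi$ be the circular convolution of $\chi$ and $N$, and put $t_\chi=\Pi_\Gs N_\chi$. Consider the vectors $\chi$ whose DFT is supported in $\Omega$ and which satisfy
\[
\chi_j=0\ \ (j>K-s),\qquad O_K\tp N_\chi=0,\qquad O_K\tp t_\chi=0 .
\]
They form a real space of dimension at least
\[
|\Omega|-s-2n\ge\frac{100s}{4\pi}-5s\ge2s .
\]
Let $\Ts$ be its image under $\chi\mapsto t_\chi$. Then $\Ts\subseteq\Rs(\Pi_\nu)$.

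Since $O_K\tp t_\chi=0$, we have $t_\chi\tp r_k=t_\chi\tp\Gs v_k$. Assumption~\ref{as:fault} gives $|t_\chi|_\Gamma\ge|\Gs\tp t_\chi|\ge|t_\chi|$, which is (i). At each frequency, the DFT of $\Gs\tp t_\chi=\Gs\tp N_\chi$ has norm $|f(e^{-i\omega})|$ times the modulus of the DFT of $\chi$. Hence $|t_\chi|_\Gamma\ge\beta|\chi|$. In particular, $\chi\mapsto t_\chi$ is injective and $\dim\Ts\ge2s$. Finally, $t_\chi-N_\chi$ is orthogonal to $\Rs(\Gs)$ and $\Rs(O_K)$, and so to $\Bs_K$. No shift of $N$ that occurs in $N_\chi$ wraps around, which proves (ii).
\end{proof}

\subsection{An adaptive subspace method}\label{ssec:alg}

The subspace $\Ts$ depends on the unknown system. We therefore aim each probe at the directions that the previous ones have not explained.

Let $\Phi_\nu$ be the symmetric block-circulant matrix with frequency response
\[
\min\big\{1,\big(2-L\operatorname{dist}(\omega,\pm\omega_\nu)\big)_+\big\}\,I_p .
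\]
Then $\Pi_\nu\Phi_\nu=\Pi_\nu$. By Lemma~\ref{lem:filter}, each column $\phi$ of $\Phi_\nu$ has $\ell_1$ norm at most $c_0$ and satisfies $|\phi|^2\le c_0/L$, with $c_0\ge1$. In Lemma~\ref{lem:probe} we take
\[
M_0=c_0M,\qquad \kappa=s/d,\qquad \alpha_0=1200c_0pML .
\]
Both $M_0\alpha_0$ and $\sigma^2\alpha_0^2|\phi|^2$ are at most $c\rho^2L\le cE$. The right side of \eqref{eq:probe} is therefore at least $4\eta$, where $\eta=e^{-c_1E}$.

For $\Delta>0$, the \emph{candidates} associated with $\nu$ and $P$ are the vectors $\alpha(I-\theta P)\phi$, rounded to the lattice $\Delta\mathbb Z^d$. Here $\phi$ is a column of $\Phi_\nu$, and $\alpha\in[\alpha_0,2\alpha_0]$ and $\theta\in[0,1]$ are multiples of $\Delta$. Put $R=2\alpha_0\sqrt{c_0}+1$. On the ball $|t|\le R$, the function $a$ and its derivative are bounded by $cE^c$. We may thus fix $\Delta=e^{-c_2E}$ so small that all candidates lie in the deterministic set
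\[
\Ps=\{t\in\Delta\mathbb Z^d:|t|\le R\},
\]
and every probe given by Lemma~\ref{lem:probe} has a candidate at which $a$ differs by at most $\eta$. Finally, let $J=\lceil c_3dE\rceil$, with $c_3$ fixed in the proof of Lemma~\ref{lem:explore}.

\medskip
{\bf Algorithm 1.}
\begin{enumerate}
\item For each $\nu=0,\dots,K-1$, set $S=0$ and repeat the following $J$ times. Compute
\[
P=\Pi_\nu(I+\eta^{-2}\Pi_\nu S\Pi_\nu)^{-1}\Pi_\nu .
\]
Find a candidate $t$ that maximizes $|P^{1/2}\hat a(t)|$, store $\hat a(t)$, and add $\hat a(t)\hat a(t)\tp$ to $S$.
\item Let $\hat Y$ have as columns all segments of $s$ consecutive samples of the stored vectors $\hat a_1,\dots,\hat a_{KJ}$.
\item Return the span $\hat\Bs_s$ of the left singular vectors of $\hat Y$ whose singular values exceed $\vartheta=\eta\beta/4$.
\end{enumerate}
\medskip

The random fluctuations enter the analysis only through
\[
\varepsilon=\max_{t\in\Ps}|\hat a(t)-a(t)| .
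\]

\begin{lem}\label{lem:explore}
Suppose $\varepsilon\le\eta$, and let $\Ts$ be as in Lemma~\ref{lem:band}. Then some $t\in\Ts$ has $|t|_\Gamma=1$ and $\sum_i(t\tp\hat a_i)^2\ge\eta^2$.
\end{lem}
\begin{proof}
Consider the $J$ rounds for the band $\nu$ of Lemma~\ref{lem:band}. In each, $0\preceq P\preceq I$ and $P\Phi_\nu=P$. Summing over the $d$ columns of $\Phi_\nu$ gives
\[
\sum_\phi\big(|\phi|_\Gamma^2-|(I-P)\phi|_\Gamma^2\big)=\tr\big(\Gamma(2P-P^2)\big)\ge\tr(\Gamma P).
\]
If $\tr(\Gamma P)\ge s$, then some column satisfies the hypothesis of Lemma~\ref{lem:probe}. The stored vector then has $|P^{1/2}\hat a|\ge4\eta-\eta-\varepsilon\ge\eta$. Adding it to $S$ multiplies $\det(I+\eta^{-2}\Pi_\nu S\Pi_\nu)$ by $1+\eta^{-2}\hat a\tp P\hat a\ge2$. This determinant starts at one and never exceeds $(1+Je^{cE})^d$, which is below $2^J$ if $c_3$ is large enough. Hence $\tr(\Gamma P)<s$ in some round.

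Take $S$ and $P$ from that round, and suppose that $t\tp St\le\eta^2|t|_\Gamma^2$ on all of $\Ts$. Write $t\in\Ts$ as $P^{1/2}y$ with $y\in\Rs(\Pi_\nu)$. By Lemma~\ref{lem:band}(i),
\[
|y|^2=|t|^2+\eta^{-2}t\tp St\le2\,y\tp P^{1/2}\Gamma P^{1/2}y .
\]
So $P^{1/2}\Gamma P^{1/2}$ has at least $2s$ eigenvalues that are at least $1/2$. This contradicts $\tr(\Gamma P)<s$. The claim follows because $S\preceq\sum_i\hat a_i\hat a_i\tp$.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ such that, under Assumptions \ref{as:sys}--\ref{as:noise} and with $\rho=p\sigma M$, Algorithm~1 has the following properties.

(i) For every $\ell\ge1$, with probability at least $1-e^{-\ell}$,
\[
\gap(\hat\Bs_s,\Bs_s)\le\frac{\ell\,\exp\big(c(\rho\sqrt\tau+\rho^2)\big)}{\gamma\sqrt T}.
\]

(ii) Whenever the gap is below one, $m=\lfloor\dim\hat\Bs_s/s\rfloor$.

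(iii) It uses at most $Te^{cE}$ arithmetic operations and trigonometric evaluations, and one singular value decomposition of a matrix with at most $cE^c$ entries.
\end{thm}
\begin{proof}
Let $a_i$ be the value of $a$ at the probe that produced $\hat a_i$, and build $Y$ from the $a_i$ as in step 2. By Proposition~\ref{prop:stein}, $\Rs(Y)\subseteq\Bs_s$. Each sample belongs to at most $s$ segments, so
\[
\|\hat Y-Y\|\le\varepsilon_1:=\sqrt{sKJ}\,\varepsilon .
\]
We claim that $\gap(\hat\Bs_s,\Bs_s)\le\varepsilon_1/\vartheta$. We may assume $\varepsilon_1<\vartheta$, which implies $\sqrt{KJ}\,\varepsilon\le\eta/2$.

Let $N\in\Bs_s$ be a unit vector, and take $t$ from Lemma~\ref{lem:explore}. Since $|t|\le1$, we have $\sum_i(t\tp a_i)^2\ge\eta^2/4$. On the other hand, $a_i\in\Bs_K$, so Lemma~\ref{lem:band}(ii) and the Cauchy--Schwarz inequality give
\[
\sum_i(t\tp a_i)^2\le|\chi|^2|Y\tp N|^2\le\beta^{-2}|Y\tp N|^2 .
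\]
Thus $|Y\tp N|\ge2\vartheta$. It follows that $\Rs(Y)=\Bs_s$ and that the nonzero singular values of $Y$ are at least $2\vartheta$. By Weyl's inequality, step 3 retains exactly $\dim\Bs_s$ singular vectors.

Let $\hat U\hat D\hat V\tp$ be the retained part of the decomposition, and let $\Pi^\perp$ project onto $\Bs_s^\perp$. Then $\Pi^\perp\hat U=\Pi^\perp(\hat Y-Y)\hat V\hat D^{-1}$ has norm at most $\varepsilon_1/\vartheta$. This proves the claim, and (i) follows from Lemma~\ref{lem:conc}.

For (ii), $\Bs_s$ contains the steady-state responses to $s$-periodic inputs, which form a space of dimension $ms$. Hence $ms\le\dim\Bs_s\le ms+n<(m+1)s$. For (iii), there are $KJ$ rounds with at most $e^{cE}$ candidates each.
\end{proof}

\subsection{Simultaneous identification of plant and faults}

We return to \eqref{eq:plant}, with all matrices unknown. Let $n_u$ and $n_v$ be the dimensions of $u$ and $v$. Let $\Bs_s^f$ be the output behavior of $(A,F,C,G)$ on $s$ samples.

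\begin{cor}\label{cor:joint}
Let $A$ be Schur of order $n<s$, with $\tau$ as in Assumption~\ref{as:sys}. Let $(A,B)$ be controllable, let $g$ have full column rank on the unit circle, and let Assumption~\ref{as:noise} hold. Let $u$ and $v$ be bounded deterministic sequences. Suppose that the empirical Gram matrix of their joint windows of length $100s\lceil\sqrt\tau\rceil$ is bounded below by a fixed positive definite matrix for all large $T$. Apply Algorithm~1 to the normalized data $z=(u,y)$, with valid bounds $M,\sigma,\gamma$. Then:

(i) almost surely, $\lfloor\dim\hat\Bs_s/s\rfloor-n_u=n_v$ for all large $T$;

(ii) the gap between $\{y:(0,y)\in\hat\Bs_s\}$ and $\Bs_s^f$ is $O(T^{-1/2})$ in probability.
\end{cor}
\begin{proof}
The transfer matrix from $(u,v)$ to $(u,y)$ is block triangular with diagonal blocks $I$ and $g$, so it has full column rank on the unit circle. Also $K\le100s\lceil\sqrt\tau\rceil$. Assumptions \ref{as:sys}--\ref{as:noise} therefore hold after rescaling, for all large $T$. Theorem~\ref{thm:upper} with $\ell=2\log T$ and the Borel--Cantelli lemma give (i).

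The section of the joint behavior $\Bs_s$ at $u=0$ is $\Bs_s^f$. Since $u$ is free, $\Bs_s$ and $\{u=0\}$ together span the ambient space. Their intersection is thus a locally Lipschitz function of $\Bs_s$, which gives (ii).
\end{proof}

The construction of the fault matrices in \cite{gleizer} uses only $(A,C)$ and a basis of $\Bs_s^f$, and Corollary~\ref{cor:joint} estimates this subspace from noisy data. Subject to joint excitation, $v$ may be any bounded function of $u$ and of the noise-free state. The proof also allows Gaussian noise on the measured input, correlated with the output noise, as long as their joint process satisfies Assumption~\ref{as:noise}.

\section{A MATCHING LOWER BOUND}

The factor $e^{c\sqrt n}$ is a property of the problem. A bounded fault can be almost Gaussian on a band of width $1/b$, up to an error $e^{-\lc M^2b}$. Two systems of order $n$ can differ on that band and agree elsewhere up to $e^{-\lc n/b}$. The errors balance at $b=\sqrt n/M$. A similar balance between an arc length and a polynomial degree appears in trace reconstruction \cite{de,nazarov}.

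\begin{thm}\label{thm:lower}
There are absolute constants $c,\lc>0$ with the following property. Let $n\ge1$, $M\ge c$ and $T\ge cn^3$, and take
\[
p=2,\quad \sigma=4,\quad s=2n,\quad \tau=3n,\quad \gamma=\tfrac12 .
\]
For every estimator $\hat\Bs_s$ there is an instance of Assumptions \ref{as:sys}--\ref{as:noise} on which, with probability at least $1/10$,
\[
\gap(\hat\Bs_s,\Bs_s)\ge\lc\,\min\Big\{1,\frac{\exp\big(\lc(M\sqrt n+M^2)\big)}{\sqrt T}\Big\}.
\]
This holds even if the estimator knows $(A,C)$ and that $m=1$.
\end{thm}
\begin{proof}
We use the two-point method \cite{tsybakov} with a random fault. Suppose first that $M\le\sqrt n$, and put $b=\lceil\sqrt n/M\rceil$ and $j_0=\lfloor n/(8b)\rfloor$. Then $M^2b\ge M\sqrt n$ and $j_0\ge M\sqrt n/16-1$.

\emph{The systems.} For $0\le\mu\le1/4$, let
\[
g_\mu(q)=\begin{bmatrix}1\\ q^n+\mu h(q)\end{bmatrix},\qquad
h(q)=\Big(\frac1{8b}\sum_{j=0}^{8b-1}q^j\Big)^{j_0}.
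\]
The polynomial $h$ has degree below $n$ and nonnegative coefficients that sum to one. Moreover, $|h(e^{-i\omega})|\le2^{-j_0}$ for $\pi/(4b)\le|\omega|\le\pi$. The observer canonical forms of the $g_\mu$ are controllable and share one pair $(A,C)$, with $A$ nilpotent.

The map $v_{-n:s-1}\mapsto r_{0:s-1}$ has all singular values at least one when $\mu=0$, and it changes by at most $\mu$ in norm. Its product with its transpose is $W_s$. Thus Assumption~\ref{as:sys} holds.

The behavior $\Bs_s^\mu$ of $g_\mu$ contains the constant trajectory $(1,1+\mu)$, of squared norm at most $6n$. This trajectory violates by $\mu$ each of the $n$ orthogonal relations of $\Bs_s^0$, which equate the second output at time $k$ with the first at time $k-n$. Its squared distance to $\Bs_s^0$ is at least $n\mu^2/2$, so
\begin{equation}\label{eq:sep}
\gap(\Bs_s^\mu,\Bs_s^0)\ge\mu/4 .
\end{equation}

\emph{The fault.} Let $\Lambda(x)=\min\{1,(2-2|x|)_+\}$. On $[-\pi,\pi]$ define $H_1(\omega)=\Lambda(b\omega/\pi)$ and $H_2(\omega)=\Lambda(2b\omega/\pi)$, with impulse responses $\check H_1$ and $\check H_2$. Take independent variables $\xi_j,\zeta_j$, $j\in\mathbb Z$. The $\zeta_j$ are uniform signs, and the $\xi_j$ have density proportional to $e^{-x^2/2}\Lambda(x/R_0)^2$, where $R_0=c_4M\sqrt b$. Set
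\[
v(k)=2\sqrt b\sum_j\xi_j\check H_1(k-jb)+2(\zeta-\check H_2*\zeta)(k),
\]
and let the initial state be generated by the past of $v$.

By Lemma~\ref{lem:filter}, $|v(k)|\le c(c_4M+1)$. Choose $c_4$ small, and then the lower bound on $M$ large. The outputs are then bounded by $M$, and $R_0$ is large enough that $\Ex\xi_j^2\ge1/2$ and $\Ex\xi_j^4\le c$.

Since $H_1$ vanishes for $|\omega|\ge\pi/b$, Poisson summation gives
\begin{equation}\label{eq:alias}
b\sum_j\check H_1(k-jb)\check H_1(k'-jb)=(\check H_1*\check H_1)(k-k').
\end{equation}
Hence $v$ is wide-sense stationary, with spectral density $4H_1^2\,\Ex\xi_0^2+4(1-H_2)^2\ge2$.

Each entry of $\frac1T\sum_kv_kv_k\tp$ is a quadratic form in $(\xi,\zeta)$. It is given by a matrix of rank at most $T$ and norm at most $8/T$, hence of Frobenius norm at most $8/\sqrt T$. The variables are independent and centered with bounded fourth moments, so the entry has variance at most $c/T$. We have $K^2\le cn^3$. By Chebyshev's inequality in Frobenius norm, Assumption~\ref{as:fault} holds with probability at least $9/10$ once $T/n^3$ exceeds an absolute constant.

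\emph{The noise.} Let $w$ be Gaussian and independent of $v$, with spectral density $16I-4H_1^2g_\mu g_\mu^*$. As $|g_\mu|^2\le3$, this density lies between $4I$ and $16I$. The whole record can be written as
\[
z=X_\mu\xi+Z_\mu\zeta+w,
\]
with $X_\mu$ and $Z_\mu$ affine in $\mu$. By \eqref{eq:alias}, the covariance of the noise record is $\Sigma_\mu=16I-X_\mu X_\mu\tp\succeq4I$.

\emph{Indistinguishability.} Put
\[
\tilde\xi_j=\frac{2\Lambda'(\xi_j/R_0)}{R_0\Lambda(\xi_j/R_0)} .
\]
These variables are independent and centered. Because $\Lambda'$ is bounded and vanishes on $(-\frac12,\frac12)$, we have $\Ex\tilde\xi_j^2\le ce^{-R_0^2/8}$. Integration by parts gives $\Ex[(\xi_j-\tilde\xi_j)\varphi(\xi_j)]=\Ex\varphi'(\xi_j)$ for smooth $\varphi$.

Let $\Psi$ be a smooth function of the record, with $|\Psi|\le1$ and bounded derivatives. Write $\dot X,\dot Z$ for the derivatives in $\mu$, and put $U=\dot X\tilde\xi+\dot Z\zeta$. Then
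\begin{align*}
\frac{d}{d\mu}\Ex\Psi(z)
&=\Ex\big[\nabla\Psi\tp(\dot X\xi+\dot Z\zeta)\big]-\tr\big(\dot XX_\mu\tp\,\Ex\nabla^2\Psi\big)\\
&=\Ex\big[\nabla\Psi\tp U\big]=\Ex\big[\Psi\,w\tp\Sigma_\mu^{-1}U\big].
\end{align*}
The first equality differentiates the mean and covariance of the Gaussian law of $z$ given $(\xi,\zeta)$. The second integrates by parts in each $\xi_j$, and the third in $w$. All series converge absolutely by Lemma~\ref{lem:filter}.

Since $U$ is independent of $w$, the derivative has modulus at most $\frac12(\Ex|U|^2)^{1/2}$. The response $1-H_2$ vanishes for $|\omega|\le\pi/(4b)$, so
\[
\Ex|U|^2\le4(T+K)\big(\Ex\tilde\xi_0^2+4^{-j_0}\big)\le cTe^{-\lc(M\sqrt n+M^2)}.
\]

If $M>\sqrt n$, use the same construction with $b=1$, $h=1$ and $H_1=H_2=1$, so that $v(k)=2\xi_k$. Then $Z_\mu=0$, the term $4^{-j_0}$ is absent, and the final bound still holds.

In both cases, the laws of the record at $0$ and at $\mu$ are within $c\mu\sqrt Te^{-\lc(M\sqrt n+M^2)}$ in total variation. Choose the largest $\mu\le1/4$ for which this is at most $1/2$. By \eqref{eq:sep}, any estimator has error at least $\mu/8$ with probability at least $1/4$ under one of the two laws. Removing the faults that violate Assumption~\ref{as:fault} costs probability at most $1/10$. Hence some admissible deterministic fault gives error probability at least $1/10$.
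\end{proof}

On this class $E=\Theta(M\sqrt n+M^2)$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore bound the minimax expected gap $\mathcal E_T$ on both sides:
\[
\lc\min\Big\{1,\frac{e^{\lc E}}{\sqrt T}\Big\}\le\mathcal E_T\le\min\Big\{1,\frac{e^{cE}}{\sqrt T}\Big\}.
\]

\begin{rem}[The value of a noise model]
Suppose that $A$ is nilpotent, as in Theorem~\ref{thm:lower}, and that $\Sigma$ is known. The block of $\Gamma$ indexed by the samples $n,\dots,n+s-1$ has range $\Bs_s$ and dominates $W_s$. The same block of $\hat\Gamma-\Sigma$ estimates it with an error of $T^{-1/2}$ times a polynomial in $p,s,M,\sigma$. For these systems, the superpolynomial factor is due entirely to the unknown noise spectrum.
\end{rem}

\begin{rem}[Role of the assumptions]
Letting $M\to\infty$ in Theorem~\ref{thm:lower} shows that no estimator is uniformly consistent without an amplitude bound. Nor can Gaussianity be weakened to stationarity and ergodicity alone. If $z=g_1v_1+g_2v_2$, with independent sequences of random signs $v_1$ and $v_2$, then either term can be regarded as the noise.
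\end{rem}

\section{CONCLUSION}

For stable, left-invertible systems without zeros on the unit circle, a bounded and persistently exciting fault reveals its output behavior through Gaussian noise of any bounded spectrum. The error decays as $1/\sqrt T$, and on well-conditioned classes its worst-case dependence on the order is $e^{\Theta(\sqrt n)}$.

The results concern the behavior, and do not include reconstruction of the fault signal. The constants in Algorithm~1 were chosen for the proofs, and we have not evaluated it numerically. The conditioning $\gamma$ can itself be very small for some systems, and we have not shown that the dependence on $p$, $\sigma$ and $\gamma$, or the order of excitation, is optimal. Faults that react to the noise, as happens under output feedback, are not covered.

\section*{APPENDIX}

\begin{lem}\label{lem:filter}
Let $H$ be an even, continuous, piecewise linear, $2\pi$-periodic function with values in $[0,1]$, and let $L\ge1$ be an integer. Suppose that on one period its support has length $O(1/L)$ and its slope has total variation $O(L)$. Then $\sum_j|\check H(j)|=O(1)$, and $\sum_j|\check H(i+jK)|=O(1/L)$ for all integers $i$ and $K\ge L$. Consequently, the columns of the $K\times K$ circulant matrix with response $H$ have $\ell_1$ norm $O(1)$ and squared Euclidean norm $O(1/L)$.
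\end{lem}
\begin{proof}
Bounding the Fourier integral directly, and also after two integrations by parts, gives $|\check H(j)|=O(\min\{1/L,L/j^2\})$. Both sums follow. The entries of a column are $\sum_j\check H(i+jK)$.
\end{proof}

The next lemma is a Remez-type inequality. Its first step is the classical Bernstein--Walsh argument.

\begin{lem}\label{lem:remez}
Let $f_1\ne0$ be a polynomial of degree at most $n+s-1$ divided by $\prod_{i=1}^n(1-\lambda_iq)$, with $\lambda_i$ and $\tau$ as in Assumption~\ref{as:sys}. Put $\bar f=\max_{|q|=1}|f_1|$. For $0<\delta\le1/2$, there is an arc of the unit circle of length $2\delta$, on at least half of which $|f_1|\ge\bar fe^{-4\pi\tau\delta}$.
\end{lem}
\begin{proof}
Put $\varrho=e^{-\delta}$. The function
\[
f_1(q)\Big(\frac\varrho q\Big)^{s-1}\prod_{i=1}^n\frac{\varrho(1-\lambda_iq)}{q-\varrho^2\bar\lambda_i}
\]
is analytic on $|q|\ge\varrho$, including infinity, and has modulus $|f_1|$ on $|q|=\varrho$. For $|q|=1$,
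\begin{align*}
\frac{|q-\varrho^2\bar\lambda_i|}{\varrho|1-\lambda_iq|}
&\le\frac1\varrho\Big(1+\frac{(1-\varrho^2)|\lambda_i|}{1-|\lambda_i|}\Big)\\
&\le\exp\Big(\delta\,\frac{1+|\lambda_i|}{1-|\lambda_i|}\Big).
\end{align*}
The maximum principle thus gives a point $q_0$ with $|q_0|=\varrho$ and $|f_1(q_0)|\ge\bar fe^{-\tau\delta}$.

The function $\log(\bar f/|f_1|)$ is nonnegative and superharmonic on the unit disk, so its Poisson integral at $q_0$ is at most $\tau\delta$. On the arc of length $2\delta$ centered at $q_0/\varrho$, the Poisson kernel with respect to $d\omega/(2\pi)$ is at least $(1-\varrho^2)/(2\delta^2)\ge1/(2\delta)$. The mean of the function over this arc is therefore at most $2\pi\tau\delta$. Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:conc}
In the setting of Section~\ref{ssec:alg}, for every $\ell\ge1$ we have $\varepsilon\le\ell e^{cE}/\sqrt T$ with probability at least $1-e^{-\ell}$.
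\end{lem}
\begin{proof}
Write $\|\cdot\|_{L^j}$ for moment norms, with real $j\ge2$. For a centered Gaussian vector $w$ with covariance at most $\sigma^2I$, and a smooth function $\Psi$ with polynomially bounded gradient, the Maurey--Pisier inequality \cite{pisier} gives
\[
\|\Psi(w)-\Ex\Psi(w)\|_{L^j}\le\tfrac\pi2\sigma\sqrt j\,\big\||\nabla\Psi(w)|\big\|_{L^j}.
\]
Fix $t\in\Ps$. Each entry of the three averages in \eqref{eq:ahat} has the form $\Psi=\frac1T\sum_k\varphi(z_k)$, with $|\nabla\varphi(y)|\le2R(1+|y|)$. A noise sample belongs to at most $K$ windows, so
\[
|\nabla\Psi|^2\le\frac K{T^2}\sum_k|\nabla\varphi(z_k)|^2 .
\]
Also $\||z_k|\|_{L^j}\le\sqrt d(M+\sigma\sqrt j)$. Hence $\|\Psi-\Ex\Psi\|_{L^j}\le je^{cE}/\sqrt T$. The average of the cosines is bounded by one, and $\|\Ex\hat\Gamma\|\le dM^2+\sigma^2$. It follows that
\[
\big\||\hat a(t)-a(t)|\big\|_{L^j}\le je^{cE}/\sqrt T .
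\]
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-j}$. Take $j=2\ell+\log|\Ps|$, which is at most $\ell e^{cE}$, and sum over $t\in\Ps$.
\end{proof}

\end{document}
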